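\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\Cc{\mathbb{C}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Relative accuracy of small eigenvector coordinates of certain
tridiagonal matrices via Harnack's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the $n$ by $n$ symmetric tridiagonal matrix with unit off-diagonal
entries and diagonal entries $2+2(j/c)^a$, where $a,c\ge1$ and $n>c$.
Osipov showed that the initial, growing coordinates $X_1,\dots,X_k$ of a unit
eigenvector may be tiny and yet well determined: small relative errors
$\varepsilon$ in the matrix change them by the relative amount
$\varepsilon\cdot O(c^{4a/(a+2)}\log(1/X_1))$.

We give a short proof of this theorem. The coordinates in question have no
zeros under small \emph{complex} perturbations of the matrix, so their
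logarithms are controlled by Harnack's inequality. The argument lowers the
exponent to $3a/(a+2)$, with a constant that depends on $a$ alone, and it
applies whenever the resulting bound is at most one. If $n\le3c$ and the
eigenvalue is smaller than the last diagonal entry, we obtain a bound of the
same form for the eigenvector computed by forward and backward recurrence.
\end{abstract}

\noindent
{\bf Math subject classification:} 65F15, 65G99, 65Q30

\section{Introduction}
\label{sec_intro}

Classical perturbation theory bounds the error in a unit eigenvector by the
size of the perturbation divided by the spectral gap (see, for example,
\cite{Kato}, \cite{Parlett}). Such a bound says nothing about the digits of
a coordinate that is smaller than the bound itself. These digits are needed
in the evaluation of Bessel functions and of quantities associated with
prolate spheroidal wave functions.

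Osipov \cite{Osipov} proved that, for a family of matrices arising in these
problems, the small coordinates are determined to high relative accuracy.
His proof follows the errors through the three-term recurrence, with
separate estimates for the regions of growth, transition, oscillation and
decay, and ends with an asymptotic evaluation of the lengths of these
regions. We know of no other proof. Related work includes the error analysis
of Miller's algorithm \cite{Olver}, the computation of eigenvectors from
both ends of a tridiagonal matrix \cite{Godunov}, \cite{PD}, and the use of
small eigenvector coordinates in eigenvalue perturbation bounds
\cite{Nakatsukasa}.

In this paper, we prove the following form of \cite[Theorem~1]{Osipov}.

\begin{thm}
\label{thm_main}
Suppose that $a,c\ge1$ are real numbers, that $n>c$ is an integer, and that
$A$ is the $n$ by $n$ symmetric tridiagonal matrix with off-diagonal
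entries $1$ and diagonal entries
\begin{align}
A_j=2+2\,(j/c)^a,\qquad j=1,\dots,n.
\label{eq_A}
\end{align}
Suppose also that $\lambda$ is an eigenvalue of $A$, that $1<k<n$ is an
integer with
\begin{align}
2+A_k<\lambda\le2+A_{k+1},
\label{eq_k}
\end{align}
and that $X$ is the unit $\lambda$-eigenvector with $X_1>0$.
Suppose furthermore that $\varepsilon>0$, that $\hat A$ is a real matrix,
not necessarily symmetric, with $|\hat A_{ij}-A_{ij}|\le\varepsilon A_{ij}$
for all $i,j$, and that
\begin{align}
R:=C_a\cdot\varepsilon\cdot c^{3a/(a+2)}\cdot\log(1/X_1)\le1,
\label{eq_R}
\end{align}
where $C_a$ is a sufficiently large constant depending only on $a$.
Then, the eigenvalue of $\hat A$ nearest to $\lambda$ is real and simple,
and its unit eigenvector $\hat X$ with $\hat X_1>0$ satisfies
\begin{align}
|\hat X_j-X_j|\le R\cdot X_j,\qquad j=1,\dots,k.
\label{eq_main}
\end{align}
\end{thm}

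\begin{remark}
The exponent in \cite{Osipov} is $4a/(a+2)$. The analysis there discards
terms of order $\varepsilon^2$. We discard nothing, and instead assume
$R\le1$, which excludes only the range where \eqref{eq_main} would guarantee
no correct digit. We do not reach the exponent $2a/(a+2)$ of
\cite[Conjecture~1]{Osipov}.
\end{remark}

The idea of the proof is to multiply the perturbation by a complex
parameter $z$. As long as the perturbation is small compared with the
spectral gap, there is an analytic eigenvector $v(z)$ of norm less than $2$.
Its first $k$ coordinates never vanish, since their moduli increase.
Hence $\log(2/|v_j(z)|)$ is a positive harmonic function, and Harnack's
inequality bounds its variation by a small multiple of $\log(2/X_j)$. This
is where the logarithm in \eqref{eq_R} comes from. The gap is estimated by
shifting the indices by one. The oscillations of the eigenvector never have
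to be examined.

Section~\ref{sec_prel} lists the classical facts that we use, and
Section~\ref{sec_analytical} contains the whole proof of
Theorem~\ref{thm_main}. Section~\ref{sec_algo} is a supplement. It treats
the algorithm analyzed in \cite{Osipov}, assuming $n\le3c$ and
$\lambda<A_n$, and recovers the asymptotic estimates of
\cite[Theorem~19]{Osipov}.

\section{Mathematical Preliminaries}
\label{sec_prel}

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated matrix norm,
and $s\lesssim t$ means that $s\le Ct$ with $C$ depending only on $a$.
Coordinates with out-of-range indices, such as $X_0$ and $X_{n+1}$, are zero.

\subsection{Eigenvalues and Eigenvectors}
\label{sec_prel_eig}

The following facts can be found in \cite{Parlett} and
\cite[Chapter~II]{Kato}.

If all sub- and superdiagonal entries of a tridiagonal matrix are non-zero,
then each eigenvector is determined by its first coordinate, which is
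therefore non-zero. If the matrix is also real and symmetric, its
eigenvalues are simple.

If a real symmetric matrix has eigenvalues $\lambda_1\le\dots\le\lambda_n$,
then the $i$th smallest eigenvalue of any principal submatrix of order $n-1$
lies in $[\lambda_i,\lambda_{i+1}]$ (Cauchy interlacing). A simple eigenvalue
$\sigma(t)$ of a smooth real symmetric family $T(t)$, with real unit
eigenvector $u$, satisfies $\sigma'=u^TT'u$.

Suppose that the matrix $A(z)$ is analytic in $|z|<1$ and never has an
eigenvalue on the circle $\Gamma$. Then, the spectral projection
\begin{align}
P(z)=\frac1{2\pi i}\oint_\Gamma(\zeta-A(z))^{-1}\,d\zeta
\label{eq_riesz}
\end{align}
is analytic and has constant rank. If the rank is one, then $A(z)$ has
exactly one eigenvalue inside $\Gamma$. This eigenvalue is simple and
analytic in $z$, and its eigenspace is the range of $P(z)$.

\subsection{Analytic Functions}

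Schwarz's lemma states that if a scalar or vector function $F$ is analytic
in $|z|<1$, with $F(0)=0$ and $\|F\|\le M$, then $\|F(z)\|\le M|z|$. We use
Harnack's inequality in the following standard form.

\begin{thm}
\label{thm_harnack}
Suppose that $f$ is analytic in $|z|<1$, that $0<|f|\le M$ there, and that
$f$ is real on $(-1,1)$. Then, for $0\le\tau\le1/2$,
\begin{align*}
\left|\log\frac{f(\tau)}{f(0)}\right|\le4\tau\log\frac M{|f(0)|}.
\end{align*}
\end{thm}
\begin{proof}
The numbers $f(0)$ and $f(\tau)$ have the same sign. The function
$\phi=\log(M/|f|)$ is harmonic and non-negative, so Harnack's inequality
\cite{Ahlfors} gives
$\frac{1-\tau}{1+\tau}\phi(0)\le\phi(\tau)\le\frac{1+\tau}{1-\tau}\phi(0)$.
\end{proof}

\section{Analytical Apparatus}
\label{sec_analytical}

We keep the notation of Theorem~\ref{thm_main}, put $A_0=2$, and define
\begin{align*}
W_j=2\,(j/c)^a,\qquad B_j=\lambda-A_j,\qquad L=c^{a/(a+2)}.
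\end{align*}
Thus $X_{j+1}=B_jX_j-X_{j-1}$ and $1\le L\le c\le L^3$. We also define
\begin{align*}
m=\max\{k-1,\lfloor L/3\rfloor\},\qquad
g=(m/2)^{a-1}/c^a=2^{-a}\,W_m/m,
\end{align*}
so that $1\le m<n$. We will see that the eigenvector grows up to the index
$m+1$, and that $g$ is a lower bound on the spectral gap.

\subsection{Growth of Eigenvectors and Separation of Eigenvalues}

The first theorem is a variant of \cite[Theorem~3]{Osipov} that allows
complex entries and some slack. The slack $1/(4j^2)$ is the weight in
Hardy's inequality.

\begin{thm}
\label{thm_grow}
Suppose that $x\in\Cc^N$, that $x_1\ne0$, that $1\le p\le N$, and that
\begin{align*}
|x_{j-1}|+|x_{j+1}|\ge\Big(2-\frac1{4j^2}\Big)|x_j|,\qquad1\le j<p.
\end{align*}
Then, $0<|x_1|<\dots<|x_p|$ and $\sum_{j>p/2}|x_j|^2\ge\|x\|^2/2$.
\end{thm}
\begin{proof}
If $|x_{j-1}|\le(1-\frac1{2j-1})|x_j|$, as is the case for $j=1$, then
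\begin{align*}
|x_{j+1}|\ge\Big(1+\frac1{2j-1}-\frac1{4j^2}\Big)|x_j|
\ge\Big(1+\frac1{2j}\Big)|x_j|,
\end{align*}
which is the same hypothesis for $j+1$. This proves the first claim. The
second follows by comparing $|x_j|$ with $|x_{j+\lfloor p/2\rfloor}|$ for
$j\le p/2$.
\end{proof}

The next theorem collects what we need to know about $m$ and $g$.

\begin{thm}
\label{thm_param}
Suppose that \eqref{eq_A} and \eqref{eq_k} hold. Then,
\begin{align}
&A_j-A_i\ge2g\,(j-i)\qquad(0\le i<j,\ j\ge m/2),\label{eq_slope}\\
&\lambda-g-A_m\ge2-1/(4m^2),\label{eq_room}\\
&1/g\lesssim L^3,\qquad1<\lambda/g\lesssim L^3+k.\label{eq_size}
\end{align}
\end{thm}
\begin{proof}
Since $W_j/j$ is non-decreasing, $A_j-A_i\ge(j-i)W_j/j$, and
$W_j/j\ge2g$ for $j\ge m/2$. This is \eqref{eq_slope}.

If $m=k-1$, then $A_m+g\le A_k<\lambda-2$. Otherwise $m\le L/3$, and
\begin{align*}
A_m+g-2\le2W_m=4\,(m/L)^{a+2}/m^2<1/(4m^2),
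\end{align*}
while $\lambda>4$. In both cases \eqref{eq_room} holds, and in particular
$g<\lambda$.

Finally, $m\ge L/6$ gives $1/g=L^{a+2}(2/m)^{a-1}\le12^{a-1}L^3$. Also,
$k+1\le3m$ gives $\lambda\le4+3^aW_m=4+6^amg$, and $m\le k+L$.
\end{proof}

Interlacing and eigenvalue derivatives are familiar tools for gap estimates
on a path (see e.g.\ \cite{JJ}). Here we apply them to two submatrices that
differ by a shift of indices.

\begin{thm}
\label{thm_gap}
Suppose that $\lambda'\ne\lambda$ is an eigenvalue of $A$. Then,
$|\lambda'-\lambda|\ge g$.
\end{thm}
\begin{proof}
Suppose, to the contrary, that $\lambda$ is one of two consecutive
eigenvalues $\lambda_i<\lambda_{i+1}$ with $\lambda_{i+1}-\lambda_i<g$.
For $0\le t\le1$, let $T(t)$ be the tridiagonal matrix of order $n-1$ with
off-diagonal entries $1$ and diagonal entries $(1-t)A_j+tA_{j+1}$. Let
$\sigma(t)$ be its $i$th smallest eigenvalue, with unit eigenvector $u$.
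Then,
\begin{align*}
\sigma'(t)=\sum_j(A_{j+1}-A_j)\,u_j^2>0.
\end{align*}
Both $T(0)$ and $T(1)$ are principal submatrices of $A$, so
$\lambda_i\le\sigma(0)\le\sigma(t)\le\sigma(1)\le\lambda_{i+1}$.
In particular, $\sigma(t)>\lambda-g$. For $j<m$, the $j$th diagonal entry of
$T(t)$ is at most $A_m$, so by \eqref{eq_room} Theorem~\ref{thm_grow} applies
to $u$ with $p=m$. Hence $\sum_{j>m/2}u_j^2\ge1/2$, and \eqref{eq_slope}
gives $\sigma'(t)\ge g$. Thus $\lambda_{i+1}-\lambda_i\ge g$, a
contradiction.
\end{proof}

\subsection{Error Analysis}

The following theorem is the central step.

\begin{thm}
\label{thm_err}
Suppose that $A,\lambda,k,X,\hat A$ are as in Theorem~\ref{thm_main}, and
that, in place of \eqref{eq_R},
\begin{align*}
\tau:=12\,\varepsilon\lambda/g\le1/2.
\end{align*}
Then, the eigenvalue $\hat\lambda$ of $\hat A$ nearest to $\lambda$ is real
and simple, and $|\hat\lambda-\lambda|\le6\varepsilon\lambda$. It has a unit
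eigenvector $\hat X$ with $0<\hat X_1<\dots<\hat X_k$, and
\begin{align}
|\log(\hat X_j/X_j)|\le6\tau\log(2/X_j),\qquad j=1,\dots,k.
\label{eq_err}
\end{align}
\end{thm}
\begin{proof}
Put $E=\hat A-A$ and $A(z)=A+(z/\tau)E$ for $|z|<1$, so that
$A(\tau)=\hat A$. For every $u\in\Cc^n$,
\begin{align*}
\|Eu\|\le\varepsilon\,(\|\mathrm{diag}(A)\,u\|+2\|u\|)
\le\varepsilon\,(\|Au\|+4\|u\|).
\end{align*}
Let $\Gamma$ be the circle $|\zeta-\lambda|=g/2$, and put
$G=(\zeta-A)^{-1}$ for $\zeta\in\Gamma$. By Theorem~\ref{thm_gap},
$\|G\|\le2/g$ and $\|AG\|=\|\zeta G-I\|\le2+2\lambda/g$. Since
$\lambda>\max\{4,g\}$, we obtain $\|EG\|\le6\varepsilon\lambda/g=\tau/2$.
By the Neumann series, $(\zeta-A(z))^{-1}$ exists and differs from $G$ by at
most $2|z|/g$ in norm. Hence the projection \eqref{eq_riesz} has rank one,
and $\|P(z)-P(0)\|\le|z|$. The analytic vector function $v(z)=P(z)X$
therefore satisfies
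\begin{align}
\|v(z)-X\|\le|z|<1.
\label{eq_v}
\end{align}
Thus $v(z)$ is an eigenvector of $A(z)$, and its eigenvalue $\lambda(z)$ is
the only one inside $\Gamma$. Both are real for real $z$. By Schwarz's
lemma, $\hat\lambda=\lambda(\tau)$ is within $\tau g/2=6\varepsilon\lambda$
of $\lambda$.

The entries of $A(z)$ differ from those of $A$ by a relative amount at most
$\theta=g/(12\lambda)<1$. Therefore $v_1(z)\ne0$, and, for $j\le m$, the
$j$th row of the eigenvalue equation gives
\begin{align*}
|v_{j-1}|+|v_{j+1}|\ge\Big(\frac{\lambda-g/2}{1+\theta}-A_j\Big)|v_j|
\ge(\lambda-g-A_m)\,|v_j|.
\end{align*}
By \eqref{eq_room} and Theorem~\ref{thm_grow} with $p=m+1\ge k$,
\begin{align*}
0<|v_1(z)|<\dots<|v_k(z)|<2,\qquad|z|<1.
\end{align*}
Now Theorem~\ref{thm_harnack} yields
$|\log(v_j(\tau)/X_j)|\le4\tau\log(2/X_j)$ for $j\le k$. It remains to put
$\hat X=v(\tau)/\|v(\tau)\|$ and to note that, by \eqref{eq_v},
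$|\log\|v(\tau)\||\le-\log(1-\tau)\le2\tau\log2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}

Put $q_i=X_{i+1}/X_i$ for $1\le i\le k$, and $1/q_0=0$. Since
$q_i=B_i-1/q_{i-1}$ and $B_i>2$, induction gives
\begin{align}
1<B_i-1\le q_i\le\lambda.
\label{eq_q}
\end{align}
Also, $q_1>2$, so $X_1<1/2$ and $\log(2/X_j)\le2\log(1/X_1)$ for $j\le k$.
It suffices to show that
\begin{align}
\tau\lesssim\varepsilon L^3\log(1/X_1)
\label{eq_goal1}
\end{align}
and that, when $\tau\le1/2$,
\begin{align}
|\log(\hat X_j/X_j)|\lesssim\varepsilon L^3\log(1/X_1),\qquad j\le k.
\label{eq_goal2}
\end{align}
Indeed, for large $C_a$, these imply $\tau\le1/2$ and
$|\log(\hat X_j/X_j)|\le R/2$, and $e^{R/2}-1\le R$.

\medskip
{\bf Case 1: $k\le2L^3$.} Here $\tau\lesssim\varepsilon L^3$ by
\eqref{eq_size}, and \eqref{eq_goal1}, \eqref{eq_goal2} follow at once from
Theorem~\ref{thm_err}.

\medskip
{\bf Case 2: $k>2L^3$.} This case concerns only eigenvalues $\lambda>8$,
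because $k>2c$. We have $m=k-1$, $k\le c\lambda$, and, by \eqref{eq_size},
$\tau\lesssim\varepsilon k$. We use \eqref{eq_err} at $j=k$ only, and reach
the smaller indices through the ratios $q_i$, as in
\cite[Theorem~10]{Osipov}.

First, $X_1$ is very small. For $i\le k/2$, we have
$W_i\le W_k/2<(\lambda-4)/2$, so $q_i>\lambda/2-1>\sqrt\lambda$ by
\eqref{eq_q}. Hence
\begin{align}
\log(1/X_1)\ge(k/6)\log\lambda,
\label{eq_small}
\end{align}
which implies \eqref{eq_goal1}.

Second, $X_k$ is not very small. Let $J\le n$ be the last index with
$B_J\ge-4$. Since $\sum B_j^2X_j^2=\sum(X_{j-1}+X_{j+1})^2\le4$, we have
$\sum_{j\le J}X_j^2\ge3/4$. Since $B_{k+1}\le2$ and $A_j-A_{j-1}\ge2/c$ for
$j\ge c$, we have $J\le k+1+3c\le3k$. Now $X_{k+1}\le\lambda X_k$, and
$|X_{j+1}|\le4|X_j|+|X_{j-1}|$ for $k<j<J$. So
$|X_j|\le5^{3c}\lambda X_k$ for all $j\le J$. Thus
$3/4\le3k\cdot5^{6c}\lambda^2X_k^2$, and
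\begin{align}
\log(2/X_k)\lesssim c+\log\lambda.
\label{eq_notsmall}
\end{align}

Third, the ratios are stable. For $i<k$, put
$\hat q_i=\hat X_{i+1}/\hat X_i>1$ and $\rho_i=|\hat q_i/q_i-1|$, with
$1/\hat q_0=\rho_0=0$. All terms in the $i$th row of
$\hat A\hat X=\hat\lambda\hat X$ are non-negative, so this row gives
\begin{align*}
|\hat q_i-B_i+1/\hat q_{i-1}|
\le|\hat\lambda-\lambda|+\varepsilon\hat\lambda/(1-\varepsilon)
\le8\varepsilon\lambda\le\tau g.
\end{align*}
Hence $q_i\rho_i\le\tau g+\rho_{i-1}$. By \eqref{eq_q}, \eqref{eq_k} and
\eqref{eq_slope}, $q_i\ge1+(k-i)g$, and so $\rho_i\le\tau/(k-i)$ by
induction. Summing $|\log(\hat q_i/q_i)|\le2\rho_i$ over $j\le i<k$, and
using \eqref{eq_err} and \eqref{eq_notsmall}, we obtain
\begin{align*}
|\log(\hat X_j/X_j)|\le6\tau\log(2/X_k)+2\tau(1+\log k)
\lesssim\varepsilon k\,(c+\log\lambda).
\end{align*}
By \eqref{eq_small}, this is $\lesssim\varepsilon c\log(1/X_1)$, and
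$c\le L^3$. This proves \eqref{eq_goal2}, and with it
Theorem~\ref{thm_main}. \qed

\section{The Numerical Algorithm}
\label{sec_algo}

Theorem~\ref{thm_main} concerns the exact eigenvector of a perturbed
matrix. The proof in \cite{Osipov} also bounds the error of a particular
algorithm. In this section, we show that Theorem~\ref{thm_harnack} gives
such a bound as well.

\subsection{Description of the Algorithm}

Suppose that $n\le3c$ and $\lambda<A_n$, and define $r<n$ by
$A_r\le\lambda<A_{r+1}$. Then $|B_j|$ and $g$ are at most
$\beta:=2+2\cdot3^a$, and $r\ge m$ by \eqref{eq_room}. The algorithm of
\cite[Section~4.3]{Osipov}, with real errors $e_j,f_j$ inserted, starts from
$\hat x_1=\hat y_n=1$ and computes
\begin{align}
\hat x_{j+1}&=(B_j+e_j)\,\hat x_j-(1+f_j)\,\hat x_{j-1},&&j=1,\dots,r,
\label{eq_fwd}\\
\hat y_{j-1}&=(B_j+e_j)\,\hat y_j-(1+f_j)\,\hat y_{j+1},&&j=n,\dots,r+1.
\label{eq_bwd}
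\end{align}
Its output $\tilde X$ is the normalization of the vector
\begin{align}
(\hat x_1,\dots,\hat x_{r+1},s\hat y_{r+2},\dots,s\hat y_n),\qquad
s=\pm\frac{\|(\hat x_r,\hat x_{r+1})\|}{\|(\hat y_r,\hat y_{r+1})\|}.
\label{eq_glue}
\end{align}
The sign of $s$ does not affect the first $k$ coordinates. Relative errors
$\varepsilon$ in $B_j$, or in $A_j$ and $\lambda$ separately, and rounding
errors in the two recurrences, all lead to
$|e_j|,|f_j|\lesssim\varepsilon$. We regard \eqref{eq_glue} and the
normalization as exact.

\subsection{Accuracy}

The gap estimate is replaced by an energy inequality. The quadratic form in
its proof is a discrete analogue of Sonin's function
\cite[Section~7.31]{Szego}, and is a multiple of a Tur\'an determinant when
$Hu=0$ (see e.g.\ \cite{ST} for the use of such determinants).

\begin{thm}
\label{thm_energy}
Suppose that $\beta\ge b_1\ge\dots\ge b_r\ge0$, that $0<g\le\beta$, that
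$h\ge0$, and that $b_{j-1}-b_j\ge g$ whenever $2\le j\le r$ and $j>h$. For
$u\in\Cc^{r+1}$, put $\partial u=(u_r,u_{r+1})$,
$\|u\|_*^2=\sum_{j>h}|u_j|^2$, and
\begin{align*}
(Hu)_j=u_{j+1}-b_ju_j+u_{j-1},\qquad j=1,\dots,r.
\end{align*}
Then, $g\,\|u\|_*^2\lesssim\|\partial u\|^2+\|Hu\|\,\|u\|$.
\end{thm}
\begin{proof}
Put $D_j=u_{j+1}-u_j$ and $S_j=u_{j+1}+u_j$ for $0\le j\le r$. Put
$t_j=(2-b_j)/(2+b_j)$ for $1\le j\le r$, $t_0=-1$ and $t_{r+1}=2$. We have
\begin{align}
D_j-D_{j-1}=(b_j-2)u_j+(Hu)_j,\qquad S_j+S_{j-1}=(b_j+2)u_j+(Hu)_j,
\label{eq_DS}
\end{align}
and $D_j+D_{j-1}=S_j-S_{j-1}=u_{j+1}-u_{j-1}$. Therefore,
\begin{multline}
|D_j|^2-|D_{j-1}|^2+t_j\,(|S_j|^2-|S_{j-1}|^2)\\
=(1+t_j)\,\mathrm{Re}\big[(Hu)_j\,\overline{(u_{j+1}-u_{j-1})}\big].
\label{eq_sonin}
\end{multline}
Summing over $1\le j\le r$, with $D_0=S_0$, gives
\begin{align*}
\sum_{j=1}^{r+1}(t_j-t_{j-1})\,|S_{j-1}|^2
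\le|D_r|^2+2|S_r|^2+4\|Hu\|\,\|u\|.
\end{align*}
The weights $t_j-t_{j-1}$ are non-negative, and $g\lesssim t_j-t_{j-1}$ for
$j>h$. To conclude, use $2|u_j|\le|S_{j-1}|+|S_j|+|(Hu)_j|$ for $j\le r$
(see \eqref{eq_DS}), $|u_{r+1}|\le\|\partial u\|$, and
$\|Hu\|\lesssim\|u\|$.
\end{proof}

\begin{thm}
\label{thm_algo}
Suppose that $A,\lambda,k,X$ are as in Theorem~\ref{thm_main}, that
$n\le3c$, that $\lambda<A_n$, and that $|e_j|,|f_j|\le\varepsilon$ for all
$j$. Suppose also that \eqref{eq_R} holds, with a sufficiently large $C_a$.
Then, $|\tilde X_j-X_j|\le R\cdot X_j$ for $j=1,\dots,k$.
\end{thm}
\begin{proof}
Let $0<\gamma\le1/(1+\beta)$ be a small constant depending only on $a$, and
now put $\tau=\varepsilon/(\gamma g)$. By \eqref{eq_size},
$\tau\lesssim\varepsilon L^3$, so $\tau$ is as small as we please when $C_a$
is large. For $|z|<1$, let $x=x(z)$ be the solution of \eqref{eq_fwd} with
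$e_j,f_j$ multiplied by $z/\tau$. We use Theorem~\ref{thm_energy} with
$b_j=B_j$ and $h=m/2$, as \eqref{eq_slope} permits. Then
$\|Hx\|\le2\gamma g\|x\|$, and, for $j\le m$,
\begin{align*}
|x_{j-1}|+|x_{j+1}|\ge\frac{B_j-\gamma g}{1+\gamma g}\,|x_j|
\ge(B_j-g)\,|x_j|.
\end{align*}
By \eqref{eq_room} and Theorem~\ref{thm_grow}, $x_1,\dots,x_k$ do not
vanish, and $\|x\|\le\sqrt2\,\|x\|_*$. In particular, the exact solution
$\xi=x(0)/\|\partial x(0)\|$ satisfies $g\|\xi\|^2\lesssim1$, by
Theorem~\ref{thm_energy}.

Put $\ell=\xi_rx_r+\xi_{r+1}x_{r+1}$ and $u=x-\ell\xi$. Then $Hu=Hx$, and
summation by parts gives
\begin{align}
\|\partial u\|=|\xi_rx_{r+1}-\xi_{r+1}x_r|
=\Big|\sum_{j=1}^r\xi_j(Hx)_j\Big|\lesssim\gamma\sqrt g\,\|x\|.
\label{eq_green}
\end{align}
With $M=\|x\|+|\ell|\,\|\xi\|$, Theorem~\ref{thm_energy} now yields
$\|u\|_*^2\lesssim\gamma M^2$. We fix $\gamma$ so that $\|u\|_*\le M/20$.
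Then $\|x\|/\sqrt2\le\|x\|_*\le M/20+|\ell|\,\|\xi\|$, whence
$\|x\|\le2|\ell|\,\|\xi\|$.

Thus $\ell\ne0$, and $v(z)=x/\ell$ is analytic, with $v(0)=\xi$ and
$\|v\|\le2\|\xi\|$. Also, $\|\partial(v-\xi)\|\lesssim1$ by
\eqref{eq_green}. We apply Schwarz's lemma to $v-\xi$ and to
$\partial(v-\xi)$, and Theorem~\ref{thm_harnack} to $v_j$, noting that
$\|\xi\|/\xi_j\le1/X_j$. For the vector
$\hat\xi=\hat x/\|\partial\hat x\|=v(\tau)/\|\partial v(\tau)\|$, this gives
\begin{align}
\|\hat\xi-\xi\|\lesssim\tau\|\xi\|,\qquad
|\log(\hat\xi_j/\xi_j)|\lesssim\tau\log(2/X_j)\quad(j\le k).
\label{eq_left}
\end{align}

Reversing the order and alternating the signs turns \eqref{eq_bwd} into a
recurrence of the form \eqref{eq_fwd}, with $n-r$ steps and
$b_j=-B_{n+1-j}$. Here we may take $h=0$, so $\|\cdot\|_*=\|\cdot\|$ and
Theorem~\ref{thm_grow} is not needed. Let $\eta$ and $\hat\eta$ be the exact
and computed backward solutions, scaled so that their coordinates $r,r+1$
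form unit vectors. The same argument gives $g\|\eta\|^2\lesssim1$ and
$\|\hat\eta-\eta\|\lesssim\tau\|\eta\|$.

Finally, put $K=1/\|(X_r,X_{r+1})\|$. Then $\xi=K(X_1,\dots,X_{r+1})$ and
$\eta=\pm K(X_r,\dots,X_n)$. Hence the vector \eqref{eq_glue}, divided by
$\|\partial\hat x\|$, has norm $K(1+O(\tau))$. So
$\tilde X_j/X_j=(\hat\xi_j/\xi_j)(1+O(\tau))$ for $j\le k$, and the theorem
follows from \eqref{eq_left}.
\end{proof}

\subsection{Asymptotic Error Analysis of a Special Case}

The following corollary covers the setting of \cite[Theorem~19]{Osipov}, in
which $n=2^{1/a}c+O(c^{1/3})$.

\begin{cor}
\label{cor_asym}
Suppose that $a\ge1$ and $\delta>1$ are fixed, that $2^{1/a}c<n\le3c$, and
that $\lambda=4+2(\delta(c)/c)^{2a/(a+2)}$ is an eigenvalue of $A$, with
$1<\delta(c)<\delta$. Then, for all large $c$, we have $\lambda<A_n$, and
\eqref{eq_k} holds with $1<k<n$. Moreover, $X_1\to0$ and
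$\log(1/X_1)=O(\log c)$ as $c\to\infty$. Consequently, in
Theorems~\ref{thm_main} and~\ref{thm_algo},
\begin{align}
R=\varepsilon\cdot O(c^{3a/(a+2)}\log c),\qquad c\to\infty.
\label{eq_asym}
\end{align}
\end{cor}
\begin{proof}
We have $\lambda\to4$, $A_n>6$ and $k<\delta(c)^{2/(a+2)}L\le k+1$. So, for
large $c$, $m=k-1$ and $r\ge k+2$. Also, $X_1\le k^{-1/2}\to0$.

Put $\omega=\sqrt{\lambda-4}$, so that $k\omega\le\sqrt2\,\delta$. Since
$B_i\le2\cosh\omega$, induction gives
$q_i\le\sinh((i+1)\omega)/\sinh(i\omega)$. Hence
$X_k/X_1\le ke^{\sqrt2\,\delta}$.

Next, apply \eqref{eq_sonin} to $u=(X_1,\dots,X_{r+1})$ with $b_j=B_j$. It
shows that $S_j^2+D_j^2/t_j$ is non-increasing for $k+2\le j\le r$, where
$g/2\le t_j\le1$ by \eqref{eq_slope}. Comparing $j=r$ with $j=k+2$ gives
$K^{-2}\lesssim X_k^2/g$. On the other hand,
$K^2\le\|\xi\|^2+\|\eta\|^2\lesssim1/g$. Hence $1/X_k\lesssim1/g\lesssim L^3$,
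and so $\log(1/X_1)=O(\log c)$.
\end{proof}

\begin{remark}
The error bounds of \cite[Theorem~19]{Osipov} are explicit multiples of
$\varepsilon\,c^{4a/(a+2)}(1+o(1))$, so \eqref{eq_asym} is smaller for all
large $c$. The remaining assertion of that theorem bounds $X_1$
asymptotically by a fixed positive number, and follows from $X_1\to0$.
\end{remark}

\end{document}
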